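# Sharp Gaussian Process Approximation of Tensor Network-Constrained Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines whose weights form a Canonical Polyadic Decomposition (CPD) or a Tensor Train (TT) with i.i.d. priors are known to approach a Gaussian Process (GP) as the ranks grow. We extend this limit to every Tensor Network (TN) and determine how large the ranks must be. Consider Gaussian priors on any graph with $D$ cores, and let $\chi$ be the smallest product of ranks across a cut. We prove that the outputs at any $N$ inputs are within total variation distance $CND^2/\chi$ of the GP, with $C$ universal. The Tensor Ring (TR) attains this bound for all $N$, $D$ and ranks. For TT and every other tree, the worst-case distance has exact order $\min\{1,N\sum_e1/R_e\}$. This corrects the rate previously stated for TT.

## 1 Introduction

*Tensor Networks* (TNs) describe a tensor with exponentially many entries through a collection of small cores. Used as the weights of a kernel machine, they make it possible to learn with exponentially many product features [21].

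Wesel and Batselier [24] related these models to *Gaussian Processes* (GPs). They showed that CPD and TT-constrained kernel machines with suitably scaled i.i.d. priors converge in distribution to a GP with a product kernel. Their theorems concern two formats, a fixed number of cores and a fixed finite set of inputs. A practitioner, however, chooses a finite rank for a given number of cores and a given amount of data, and the limit does not say whether that model behaves like the GP.

In this paper we answer this question. We first show that the GP limit holds for any TN whose minimum cut $\chi$ diverges, assuming only second moments. Our main result is a total variation bound $CND^2/\chi$ for Gaussian priors on an arbitrary graph. It does not depend on the basis functions, the location of the inputs or the conditioning of the kernel matrix. We then find the exact order of the distance for rings and trees, jointly in all parameters.

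Section 2 defines the models, and Section 3 states the results and their consequences. Section 4 compares them with earlier work and Section 5 concludes. Notation and proofs are in Appendices A and B.

## 2 Background

### 2.1 Product Kernels

For $d=1,\dots,D$, let $\varphi^{(d)}(x_d)\in\mathbb R^{M_d}$ be basis functions and let $\Lambda^{(d)}$ be a positive semidefinite matrix. We write $f_{\rm GP}$ for the centered GP with kernel
$$k(x,x')=\prod_{d=1}^D\varphi^{(d)}(x_d)^{\rm T}\Lambda^{(d)}\varphi^{(d)}(x'_d).$$

### 2.2 Tensor Networks

**Definition 2.1 (Network and minimum cut).** A *network* consists of cores $1,\dots,D$, with $D\ge2$, and a finite collection $E$ of bonds. A bond $e$ joins $|e|\ge2$ distinct cores and has an integer rank $R_e\ge1$. In a *graph network* every bond joins exactly two cores, and parallel bonds are allowed. Let $\partial S$ be the set of bonds meeting both a set of cores $S$ and its complement. The *minimum cut* is
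$$\chi:=\min_{\emptyset\ne S\subsetneq[D]}\ \prod_{e\in\partial S}R_e .$$

The TT is a path and has $\chi=\min_eR_e$. The TR of rank $R$ is a cycle with all ranks equal to $R$, and has $\chi=R^2$. Hierarchical Tucker formats and lattice networks are also graph networks. The CPD has a single bond of rank $R$ that joins all cores, so $\chi=R$.

### 2.3 Tensor Network-Constrained Kernel Machines

**Definition 2.2 (Model and prior).** For $r=(r_e)_{e\in E}$ with $r_e\in[R_e]$, put $r(d)=(r_e)_{e\ni d}$. Core $d$ consists of *fibers* $w^{(d)}_{r(d)}\in\mathbb R^{M_d}$, and
$$f_{\rm TN}(x):=\sum_r\prod_{d=1}^D\varphi^{(d)}(x_d)^{\rm T}w^{(d)}_{r(d)},\qquad w^{(d)}_{r(d)}=\Big(\prod_{e\ni d}R_e^{-1/(2|e|)}\Big)\xi^{(d)}_{r(d)} .$$
All $\xi^{(d)}_{r(d)}$ are independent. Those of core $d$ have a common law $\mu_d$ with mean zero and covariance $\Lambda^{(d)}$. The prior is *Gaussian* if every $\mu_d$ is Gaussian.

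For CPD and TT this is the scaling of [24]. A core that receives no input is obtained with $M_d=1$ and $\varphi^{(d)}\equiv1$.

**Definition 2.3 (Distance to the GP).** For a network with Gaussian prior, let
$$\delta_N:=\sup\ d_{\rm TV}\Big(\big(f_{\rm TN}(x^{n})\big)_{n\le N},\ \big(f_{\rm GP}(x^{n})\big)_{n\le N}\Big).$$
The supremum is over all $M_d$, $\varphi^{(d)}$, $\Lambda^{(d)}$ and all inputs $x^1,\dots,x^N$.

For $N=1$ the supremum plays no role. The law of $f_{\rm TN}(x)/\sqrt{k(x,x)}$ depends only on the network whenever $k(x,x)>0$. We denote its excess kurtosis by $\kappa$.

## 3 TN-Constrained Kernel Machines and GPs at Finite Rank

We start with the limit itself. The following statement covers both formats of [24], and it places no condition on the relative growth of the ranks.

**Theorem 3.1 (GP limit of any TN-constrained kernel machine).** *Fix the cores, the bonds and the laws $\mu_d$, and let the ranks vary so that $\chi\to\infty$. Then the finite-dimensional distributions of $f_{\rm TN}$ converge to those of $f_{\rm GP}$. For a Gaussian prior, $\chi\to\infty$ is also necessary, even for convergence at one input with $k(x,x)>0$.*

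*Proof.* See Appendices B.1 and B.7. ∎

Our main result holds at finite rank. Throughout, $c,C>0$ are universal constants, $c_D,C_D>0$ depend only on $D$, and $\asymp$ means equality up to universal factors.

**Theorem 3.2 (Distance to the GP on any graph).** *For every graph network and every $N\ge1$,*
$$c_D\min\Big\{1,\frac N\chi\Big\}\ \le\ \delta_N\ \le\ C\,\frac{ND^2}{\chi}.$$
*Moreover, $\delta_N\asymp N\kappa$ whenever $\chi\ge CD^2(N+D^4)$.*

*Proof.* See Appendices B.2–B.7. ∎

The upper bound is proved for any $N$ linear functionals of the weight tensor. Hence $N$ may be replaced by the rank of the kernel matrix, and $N=\prod_dM_d$ covers the whole process. For fixed $D$, the theorem says that $\delta_N\to0$ if and only if $N/\chi\to0$.

### 3.1 Convergence Rates for Trees, Rings and CPD

The ring shows that the factor $D^2$ cannot be improved in general. Trees obey a better bound.

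**Theorem 3.3 (Exact rates for trees and rings).** *For all $N\ge1$, $D\ge2$ and all ranks,*
$$\delta_N\asymp\min\Big\{1,\ N\sum_{e\in E}\frac1{R_e}\Big\}\quad\text{for every tree, including TT},$$
$$\delta_N\asymp\min\Big\{1,\ \frac{ND^2}{R^2}\Big\}\quad\text{for the TR of rank }R.$$

*Proof.* See Appendices B.6 and B.7. ∎

The CPD is not a graph network when $D\ge3$. The same method applies with a logarithmic restriction on the range of ranks.

**Theorem 3.4 (Rate for CPD).** *For the CPD of rank $R$, we have $\delta_N\ge c_D\min\{1,N/R\}$. If $R\ge C_DN(\log R)^{D-2}$, then $\delta_N\le C_DN/R$. Furthermore,*
$$\delta_1\ge1-2\big(R\,(2/\pi)^D\big)^{1/4}.$$

*Proof.* See Appendices B.6 and B.7. ∎

The March 2024 version of [24] states the rate $R^{-1/2}$ for CPD and $R^{-(D-1)/2}$ for a TT with equal ranks $R$. For fixed $N$ and $D$, both rates are in fact $1/R$ under Gaussian priors. The stated TT rate therefore fails for $D\ge4$. It fails for smooth test functions too, since at any input with $k(x,x)=1$,
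$$\mathbb E\cos f_{\rm TT}(x)-\mathbb E\cos f_{\rm GP}(x)\ge c/R\tag{1}$$
(Appendix B.7). The $R^{D-1}$ summands of a TT are uncorrelated, but they are far from independent.

TT does have an advantage over CPD, and it lies in the dependence on $D$. Solving Theorems 3.3 and 3.4 for the rank gives the following comparison. With $M$ basis functions per core, a model with $P$ fibers has $MP$ parameters.

**Corollary 3.5 (Model size needed for GP behavior).** *Let $D\ge3$, let $\varepsilon$ be smaller than a universal constant, and take equal ranks. The smallest number of fibers for which $\delta_N\le\varepsilon$ satisfies*
$$P_{\rm TT}\asymp\frac{D^3N^2}{\varepsilon^2},\qquad P_{\rm TR}\asymp\frac{D^3N}{\varepsilon},\qquad P_{\rm CPD}\ge cD\Big(\frac\pi2\Big)^D .$$

### 3.2 Consequences for Bayesian Inference

Total variation bounds pass to posteriors without assumptions on the likelihood.

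**Corollary 3.6 (Posterior distance).** *Let $f$ be the vector of outputs at $N$ training and test inputs. Let $y$ be drawn from any likelihood $p(y\mid f)$. Then, for a Gaussian prior and with $y$ distributed according to either model,*
$$\mathbb E_y\,d_{\rm TV}\big(p_{\rm TN}(f\mid y),\,p_{\rm GP}(f\mid y)\big)\le2\delta_N .$$

*Proof.* The two joint laws of $(f,y)$ are within $\delta_N$, and so are the two marginals of $y$. For $y\sim p_{\rm GP}$, the left side is the distance between $p_{\rm GP}(y)p_{\rm TN}(f\mid y)$ and $p_{\rm GP}(f,y)$. Apply the triangle inequality through $p_{\rm TN}(f,y)$. The other case is symmetric. ∎

Thus, on data typical of either model, a TT with $R\gg ND$ or a TR with $R\gg D\sqrt N$ makes nearly the same predictions as the GP.

## 4 Related Work

The closest work is [24]. GP limits of matrix product states were proposed earlier by Guo and Draper [9]. Wang, Liu and Yu [23] obtain GP limits and moment corrections for observables of Haar-random matrix product states. For Gaussian TTs, Rakhshan and Rabusseau [20] bound fourth moments. Camaño, Epperly, Meyer and Tropp [3] compute them exactly, identify the scale $R\asymp D$, and discuss the exponential degradation of rank-one vectors that underlies the last bound of Theorem 3.4. These results concern moments or weak limits, and do not bound the total variation distance of many outputs.

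For neural networks, the rate 1/width at a fixed set of inputs is known [7, 22, 4], and Wasserstein rates are available for tensor programs [1]. For fixed $N$ and $D$, the order $1/\chi$ can be derived from the bound of Celli and Peccati [4] for conditionally Gaussian vectors. That bound has dimension-dependent constants and involves the squared Frobenius fluctuation of the conditional covariance, which here can be of order $N^2/\chi$. Our contribution is the sharp joint dependence on $N$, $D$ and the ranks.

Two special cases have been studied in total variation. A product of Gaussian matrices of outer size $p\times q$ is a TT with inputs only at its ends. For this case Li and Woodruff [13] prove the bound $C\sum_e\sqrt{pq/R_e}$, which Theorem 3.3 improves to $Cpq\sum_e1/R_e$. Brennan, Bresler and Huang [2] find thresholds for subsets of entries of Wishart matrices, whose bipartite case corresponds to two cores and coordinate functionals. The related Wishart tensors are treated in [16, 5].

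Our proofs borrow several ideas:

- Expanding moments as a spin model on the network is standard for random TNs [10].
- Covariance interpolation is used in [22, 4], and iterated Gaussian integration by parts in [17].
- Lemma B.5 adapts the proof of Janson's inequality [11] and resembles the small deviation bound of [19]. The passage to the smallest eigenvalue follows Oliveira [18].
- The diagram count uses Lovász's splitting-off theorem [15], degree reduction as in [8], and weights coming from Dénes's formula [6]. The extremal role of the ring parallels that of the cycle in network reliability [14].

## 5 Conclusion

The minimum cut determines whether a TN-constrained kernel machine has a GP limit. For graph networks with Gaussian priors it also determines, up to factors depending on $D$, at how many inputs the two models are indistinguishable. We found the exact worst-case distance for trees and rings.

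The lower bounds for $N>1$ are worst-case statements, and particular datasets may be closer to the GP. We have not removed the logarithmic restriction for CPD, and we have not obtained rates for non-Gaussian priors.

## A Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector and the Frobenius norm of a matrix or tensor are both denoted by $|\cdot|$. Total variation is the largest difference between the probabilities of an event. Constants may change from line to line. We use Wick's formula and the product formula for Wick polynomials [12]. We also use hypercontractivity [12]: a polynomial $Y$ of degree $n$ in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)^{n/2}\|Y\|_{L^2}$ for $p\ge2$.

## B Proofs

### B.1 GP Limit for General Priors

The weight tensor is
$$W=\prod_eR_e^{-1/2}\sum_r\bigotimes_d\xi^{(d)}_{r(d)}.\tag{2}$$
We show that $W$ converges in distribution to $\mathcal N(0,\bigotimes_d\Lambda^{(d)})$.

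Distinct summands in (2) are orthogonal in $L^2$, so $\mathbb E|W|^2=\prod_d\mathbb E|\xi^{(d)}|^2$. Truncate and recenter the fibers, one core at a time. By multilinearity and this identity, the change in $W$ tends to zero in $L^2$ as the truncation level grows, uniformly in the ranks. The covariances converge too. We may therefore assume that the fibers are bounded.

Apply the moment–cumulant formula to each core in $\mathbb EW^{\otimes n}$. This gives a sum over partitions $\pi_1,\dots,\pi_D$ of $[n]$ without singletons. Each term is a tensor of cumulants that does not depend on the ranks, multiplied by $\prod_eR_e^{n_e-n/2}$. Here $n_e\le n/2$ is the number of blocks in the join of the $\pi_d$ with $d\in e$.

If some $\pi_d$ is not a pairing, the cut $\{d\}$ bounds this factor by $\chi^{-1/2}$. If all are pairings but they are not all equal, the cut $\{d:\pi_d=\pi_1\}$ bounds it by $\chi^{-1}$. The remaining terms are exactly those of Wick's formula. The method of moments proves the first part of Theorem 3.1. ∎

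### B.2 Diagrams

From now on the prior is Gaussian. We absorb $(\Lambda^{(d)})^{1/2}$ into $\varphi^{(d)}$, so that the fibers in (2) are standard normal. The outputs of $f_{\rm TN}$ are linear functionals of $W$, and those of $f_{\rm GP}$ are the same functionals of a standard Gaussian tensor. Any $N$ functionals are a linear image of at most $N$ orthonormal ones. It thus suffices to compare
$$F=(\langle W,T_i\rangle)_{i\le N},\qquad T_1,\dots,T_N\text{ orthonormal},$$
with $Z\sim\mathcal N(0,I_N)$.

Given cores $2,\dots,D$, the vector $F$ is $\mathcal N(0,A)$, where $\mathbb EA=I$. For $z\in\mathbb C^N$ put
$$b(z)=z^{\rm T}Az,\qquad T(z)=\sum_iz_iT_i .$$
Then $b(z)$ is the expectation of $\langle W,T(z)\rangle^2$ over core 1. For real $z$ it is the squared norm of a vector that is linear in each of the other cores.

For a nonempty family of perfect matchings of $[2j]$, let $\rho$ be $j$ minus the number of connected components of their union. A *diagram* of order $j$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_D)$ of such matchings with $\sigma_1=\{\{1,2\},\{3,4\},\dots\}$. It is *connected* if $\rho(\sigma)=j-1$. Define
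$$\omega(\sigma)=\prod_eR_e^{-\rho(\sigma_d:\,d\in e)},\qquad\gamma_j=\sum_{\sigma\text{ connected of order }j}\omega(\sigma).$$
Let $\Phi_\sigma(U_1,\dots,U_{2j})$ be the number obtained by contracting the $d$-th indices of the tensors $U_p$ according to $\sigma_d$, for every $d$. Wick's formula leaves one free index of bond $e$ for each component of $\bigcup_{d\in e}\sigma_d$. Therefore
$$\mathbb E\prod_{i=1}^jb(z^i)=\sum_\sigma\omega(\sigma)\,\Phi_\sigma\big(T(z^1),T(z^1),\dots,T(z^j),T(z^j)\big).$$

A contraction in which no tensor is contracted with itself is bounded by the product of the Frobenius norms. To see this, merge two tensors at a time over all their shared indices and apply Cauchy–Schwarz. It follows that
$$|\Phi_\sigma(U_1,\dots,U_{2j})|\le\prod_p|U_p|,\qquad\sum_{i_1,\dots,i_{2j}}\Phi_\sigma(T_{i_1},\dots,T_{i_{2j}})^2\le N^j.\tag{3}$$
Indeed, the second sum is such a contraction of $2j$ copies of $\sum_iT_i\otimes T_i$, whose norm is $\sqrt N$.

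The terms of Wick's formula factor over components, so cumulants are sums over connected diagrams. By (3), the $j$-th cumulant satisfies
$$|{\rm cum}_j(b(z))|\le\gamma_j|z|^{2j}\qquad(z\in\mathbb R^N).\tag{4}$$

### B.3 Counting Connected Diagrams

**Proposition B.1 (Connected diagrams).** *There is a universal $C_1\ge1$ such that, for every graph network and every $j\ge2$ with $j^8D^2\le\chi$,*
$$\gamma_j\le j!\,\big(C_1D^2/\chi\big)^{j-1}.$$

We will replace the bond weights by a semigroup and then eliminate the cores one at a time.

The union of two matchings $\alpha,\beta$ of $2j$ points consists of cycles, where a common pair counts as a cycle. A cycle with $2\ell$ points has *size* $\ell$. If the sizes are $\ell_1,\ell_2,\dots$, then $\rho(\alpha,\beta)=\sum_i(\ell_i-1)$.

A *flip* of $\alpha$ rematches the four points of two of its pairs. There are $j(j-1)$ flips. If the two pairs lie in different cycles of $\alpha\cup\beta$, both of their flips merge these cycles. If they lie in the same cycle, one flip splits it and the other preserves its size. Hence $\rho(\alpha,\beta)$ is the distance in the graph of flips. Let $B$ be the adjacency matrix of this graph, and set
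$$h_t=\exp(tB),\qquad g_t(\alpha,\beta)=t^{\rho(\alpha,\beta)}\prod_im(\ell_i),\qquad m(\ell)=\frac{\ell^{\ell-1}}{\ell!}.$$
We use three facts:
$$1\le\frac{m(\ell+1)}{m(\ell)}\le\mathrm e,\qquad m(\ell+\ell')\le3\ell'^2m(\ell)m(\ell'),\qquad\frac\ell2\sum_{a=1}^{\ell-1}m(a)m(\ell-a)=(\ell-1)m(\ell).\tag{5}$$
The first ratio equals $(1+1/\ell)^{\ell-1}$. The second fact follows from Stirling's bounds $\mathrm e^{\ell-1}\ell^{-3/2}\le m(\ell)\le\mathrm e^\ell\ell^{-3/2}/\sqrt{2\pi}$. The third, multiplied by $(\ell-1)!$, counts labeled trees with a marked edge by Cayley's formula.

**Lemma B.2 (Semigroup bounds).** *For $t>0$, entrywise, $t^\rho\le g_t\le h_t\le\exp(3j^4t)\,g_t$.*

*Proof.* The first inequality holds because $m\ge1$. By the last identity in (5), the splitting flips contribute exactly $\partial_tg_t$ to $Bg_t$. Every other flip contributes between $0$ and $\max\{1,3j^2t\}g_t$. Thus $Bg_t\ge\partial_tg_t$ for all $t$, and $Bg_t\le\partial_tg_t+3j^4g_t$ for $t\le1$.

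It follows that $s\mapsto h_{t-s}g_s$ is entrywise nonincreasing on $[0,t]$. For $t\le1$, the map $s\mapsto\exp(3j^4s)h_{t-s}g_s$ is nondecreasing. Since $g_0=I$, this proves $g_t\le h_t$, and the upper bound for $t\le1$. For $t\ge1$ use $h_t\le\exp(j^2t)$ and $g_t\ge1$. ∎

**Lemma B.3 (Inserting one matching).** *Let $s,t>0$, $r=s+t$, $0<\epsilon\le1$, and let $k\ge0$ be an integer. Then*
$$\sum_{\tau:\ \rho(\alpha,\tau,\beta)\ge\rho(\alpha,\beta)+k}h_s(\alpha,\tau)h_t(\tau,\beta)\le\frac{\big(45\exp(6j^4r)\,j^2r^2\epsilon^{-2}\big)^k}{k!}\ h_{\mathrm e^\epsilon r}(\alpha,\beta).$$

*Proof.* For $k=0$ the sum is $h_r(\alpha,\beta)$, which increases with $r$. Let $k\ge1$. Each $\tau$ in the sum contains a set $J$ of $k$ pairs that forms a forest when every cycle of $\alpha\cup\beta$ is shrunk to a vertex. There are at most $(2j^2)^k/k!$ such sets. Fix one.

Delete the pairs $\{p,q\}\in J$ one after another, as follows. Remove the pair from $\tau$. In each of $\alpha$ and $\beta$, remove $p,q$ and match their former partners. Since $J$ is a forest, $p$ and $q$ lie in different cycles of the current $\alpha\cup\beta$, say of sizes $\ell$ and $\ell'$. The deletion fuses these into one cycle of size $\ell+\ell'-1$. It also shortens one cycle of $\alpha\cup\tau$ and one cycle of $\tau\cup\beta$ by one.

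Call the final matchings $\alpha',\tau',\beta'$. Then $\alpha',\beta'$ depend only on $J$, and $\tau'$ determines $\tau$. By (5),
$$g_s(\alpha,\tau)g_t(\tau,\beta)\le(\mathrm e^2st)^kg_s(\alpha',\tau')g_t(\tau',\beta').$$
Lemma B.2 and the identity $h_sh_t=h_r$ on the smaller ground set give
$$\sum_{\tau\supset J}h_s(\alpha,\tau)h_t(\tau,\beta)\le\exp(6j^4r)\,(\mathrm e^2r^2/4)^k\,g_r(\alpha',\beta').$$

We have $\rho(\alpha',\beta')=\rho(\alpha,\beta)$. Root each tree of the forest and attach its other cycles one at a time. By (5), each of these $k$ cycles, of size $\ell$ say, multiplies $\prod_im(\ell_i)$ by at most $3\ell^2\le12\epsilon^{-2}\mathrm e^{\epsilon(\ell-1)}$. Hence
$$g_r(\alpha',\beta')\le(12\epsilon^{-2})^kg_{\mathrm e^\epsilon r}(\alpha,\beta).$$
Sum over $J$, and use $g\le h$ and $6\mathrm e^2\le45$. ∎

**Theorem B.4 (Splitting-off [15, Problem 6.53]).** *Let $v$ be a vertex of even degree in a multigraph. Suppose that every two vertices other than $v$ are joined by $n\ge2$ edge-disjoint paths. Then the edges at $v$ can be partitioned into pairs such that this property persists when every pair $av,vb$ is replaced by an edge $ab$.*

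*Proof of Proposition B.1.*

**Step 1: a regular multigraph.** Let $t=2/\sqrt\chi<1$. For an integer $K$ put $u=\log(1/t)/K$. Replace each bond $e$ by $2\lfloor\log R_e/(2u)\rfloor$ parallel edges. All degrees are even. Every cut has at least $(\log\chi)/u-2|E|$ edges, which is at least $2K$ for large $K$ because $\log\chi>2\log(1/t)$. Fix such a $K$. We have
$$\omega(\sigma)\le\prod_{\text{edges }ab}t^{\rho(\sigma_a,\sigma_b)/K}.\tag{6}$$

If a vertex $v$ has degree above $2K$, take the pairs given by Theorem B.4 and replace all but $K$ of them. Discard any loops. The cut $\{v\}$ now has $2K$ edges. Every other cut has at least $2K$ edges, because a replacement never increases a cut and the full replacement preserves the connectivity of the other vertices. Degrees stay even and never increase. Inequality (6) persists by the triangle inequality for $\rho$. We may thus assume that the multigraph is $2K$-regular and $2K$-edge-connected.

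**Step 2: an elimination order.** Give every edge the length $t$. We construct multigraphs on vertex sets $V_D\supset\dots\supset V_1$ with $|V_n|=n$. Let $L_n$ be the total edge length at stage $n$, divided by $K$. Thus $L_D=Dt$.

At stage $n\ge2$, choose the vertex $v$ whose incident edges have the least total length. Take the $K$ pairs $a_iv,vb_i$ of Theorem B.4, and let $r_i$ be the total length of pair $i$. By the choice of $v$,
$$\bar r_n:=\frac1K\sum_ir_i\le\frac{2L_n}n .$$
Remove $v$ and insert edges $a_ib_i$ of length $\mathrm e^{\epsilon_n}r_i$, where $\epsilon_n=n^{-1/4}$. For $n\ge3$ the new multigraph is again $2K$-regular and $2K$-edge-connected, and therefore has no loops. For $n=2$ it consists of $K$ loops. Since $\mathrm e^{\epsilon}-1\le2\epsilon$, we have $L_{n-1}\le(1+4n^{-5/4})L_n$. Hence, for all $n$,
$$L_n\le CD/\sqrt\chi\le Cj^{-4}.\tag{7}$$
This construction does not depend on $\sigma$.

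**Step 3: summation.** Let $\Omega_n$ be the product of $h_{t'}(\sigma_a,\sigma_b)^{1/K}$ over the edges $ab$ of stage $n$, where $t'$ is the length of the edge. By (6) and Lemma B.2, $\omega\le\Omega_D$. Also $\Omega_1\le\exp(j^2L_1)\le C$. Put
$$k_n=\rho(\sigma_d:d\in V_n)-\rho(\sigma_d:d\in V_{n-1})\ge0 .$$
For a connected diagram, $\sum_{n\ge2}k_n=j-1$.

Fix the matchings on $V_{n-1}$, and let $v$ be the vertex removed at stage $n$. If $k_n=k$, then $k$ pairs of $\sigma_v$ form a forest on the components of the union of the fixed matchings. They also form a forest on the finer cycles of $\sigma_{a_i}\cup\sigma_{b_i}$. So $\sigma_v$ lies in the range of summation of Lemma B.3 for every $i$. Hölder's inequality with $K$ equal exponents, followed by Lemma B.3 and $\prod_ir_i^{1/K}\le\bar r_n$, gives
$$\sum_{\sigma_v:\,k_n=k}\Omega_n\le\frac{y_n^k}{k!}\,\Omega_{n-1},\qquad y_n=45\exp(6j^4\bar r_n)\,j^2\bar r_n^2\epsilon_n^{-2}.$$
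By (7), $y_n\le Cj^2(D^2/\chi)n^{-3/2}$.

By relabeling $[2j]$, the value of $\gamma_j$ is unchanged if we prescribe the matching of the vertex in $V_1$ instead of $\sigma_1$. Summing out the other vertices and using the multinomial theorem,
$$\gamma_j\le C\frac{(\sum_ny_n)^{j-1}}{(j-1)!}\le C\frac{(Cj^2D^2/\chi)^{j-1}}{(j-1)!}.$$
The proposition follows from $j^{2j-2}\le\mathrm e^{2j}j!\,(j-1)!$. ∎

### B.4 The Smallest Eigenvalue of the Conditional Covariance

The upper tail of $b(z)$ can be heavy. Its lower tail is sub-Gaussian with the true variance, whatever the number of cores.

**Lemma B.5 (Lower tail).** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors. Let $b$ be the squared norm of a vector that is linear in each $\xi_i$. For all $\lambda\ge0$,*
$$\mathbb E\exp\big(\lambda(\mathbb Eb-b)\big)\le\exp\big(\lambda^2\operatorname{Var}(b)/2\big).$$

*Proof.* Let $U=\exp(-\lambda b)$, and let $\mathbb E_i$ integrate over $\xi_i$ only. Write $b=\xi_i^{\rm T}Q_i\xi_i$, where $Q_i\succeq0$ depends on the other vectors. Reweighting by $U$ changes the law of $\xi_i$ to $\mathcal N(0,(I+2\lambda Q_i)^{-1})$, whose covariance is at most $I$. If a polynomial $\Psi$ is convex in $\xi_i$, Jensen's inequality therefore gives $\mathbb E_i[\Psi U]\le\mathbb E_i\Psi\,\mathbb E_iU$. Hence
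$$\mathbb E[\Psi U]\le\mathbb E[(\mathbb E_i\Psi)U].\tag{8}$$

Let $\bar Q_i=\mathbb E[Q_i\mid\xi_1,\dots,\xi_{i-1}]$. The martingale differences of $b$ are $X_i=\xi_i^{\rm T}\bar Q_i\xi_i-\operatorname{tr}\bar Q_i$, so $\operatorname{Var}(b)=2\sum_i\mathbb E|\bar Q_i|^2$. Since $I-(I+2\lambda Q_i)^{-1}\preceq2\lambda Q_i$, integration over $\xi_i$ gives
$$-\mathbb E[X_iU]\le2\lambda\,\mathbb E\big[\operatorname{tr}(\bar Q_iQ_i)\,U\big].$$

The trace is a nonnegative quadratic form in each $\xi_l$ with $l>i$. Convexity in one vector is preserved by integration over the others. Repeated use of (8) thus bounds the right side by $2\lambda\mathbb E[|\bar Q_i|^2U]$.

Next, $|\bar Q_i|=\sup\{\operatorname{tr}(Y\bar Q_i):Y\succeq0,\ |Y|\le1\}$ is a supremum of nonnegative quadratic forms in each $\xi_l$ with $l<i$. So $|\bar Q_i|^2$ is convex in each of these vectors, and (8) gives the bound $2\lambda\,\mathbb E|\bar Q_i|^2\,\mathbb EU$.

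Summing over $i$ yields $\mathbb E[(\mathbb Eb-b)U]\le\lambda\operatorname{Var}(b)\,\mathbb EU$. This bounds the derivative of $\log\mathbb E\exp(\lambda(\mathbb Eb-b))$. Integrate in $\lambda$. ∎

In the rest of this subsection and in the next, the network is arbitrary and we assume that, for some $\eta>0$,
$$N\eta\le\eta_0,\qquad\gamma_j\le j!\,\eta^{j-1}\quad\text{for }2\le j\le10k,\qquad\text{where }k=\lceil\log(1/\eta)\rceil.\tag{H}$$
Here $\eta_0$ is a sufficiently small universal constant.

**Lemma B.6 (Smallest eigenvalue).** *Under (H), $\mathbb P(\lambda_{\min}(A)<1/4)\le\eta^{4k}$.*

*Proof.* Let $\lambda=1/(40\eta)$, $\nu=\mathcal N(0,I/N)$ and
$$Y=\int\exp\big(\lambda(|z|^2-b(z))-\lambda^2\eta|z|^4\big)\,d\nu(z).$$
By (4), $\operatorname{Var}b(z)\le2\eta|z|^4$, so Lemma B.5 gives $\mathbb EY\le1$.

For a unit vector $x$, the law $\mathcal N(x,I/N)$ has relative entropy $N/2$ with respect to $\nu$. Under this law $\mathbb E|z|^2=2$ and $\mathbb E|z|^4\le10$. Changing measure and applying Jensen's inequality gives, simultaneously for all unit $x$,
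$$\log Y\ge\lambda\big(2-x^{\rm T}Ax-\operatorname{tr}A/N\big)-\lambda/4-N/2 .$$
For small $\eta_0$ we have $N/2\le\lambda/8$. Hence $\lambda_{\min}(A)\ge1/4$ unless $\log Y>\lambda/8$ or $\operatorname{tr}A/N>5/4$. The first event has probability at most $\exp(-1/(320\eta))$.

For the second, let $n=10k$ and expand $\mathbb E(A_{ii}-1)^n$ in cumulants. There are at most $n^n$ partitions without singletons. By (4) and (H), each contributes at most $n!\,\eta^{n/2}$. The inequalities of Jensen and Markov bound the probability of the second event by $(16n^4\eta)^{5k}$. For small $\eta_0$, the two bounds sum to at most $\eta^{4k}$. ∎

### B.5 From Diagrams to Total Variation

**Proposition B.7 (Total variation bound).** *Under (H), $d_{\rm TV}(F,Z)\le CN(\gamma_2+\eta^{3/2})$. In particular, $d_{\rm TV}(F,Z)\le CN\eta$.*

We first define the terms of an expansion. For a homogeneous polynomial $p(z)$ of degree $n$ with real symmetric coefficient tensor $\hat p$, set
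$$\|p\|^2=n!\,|\hat p|^2=\mathbb E|p(\zeta)|^2,$$
where $\zeta$ is a standard complex Gaussian vector in $\mathbb C^N$. Let $\nabla$ be the gradient in the entries of cores $2,\dots,D$. Let $\mathcal S$ be the operator that annihilates constants and divides the $n$-th Wiener chaos by $n$. For a polynomial $Y$ in these entries and a smooth $\Psi$ with polynomially growing gradient, Gaussian integration by parts reads
$$\mathbb E[(Y-\mathbb EY)\Psi]=\mathbb E\langle\nabla\mathcal SY,\nabla\Psi\rangle.\tag{9}$$
Define random homogeneous polynomials of degree $2j$ in $z$, with a bilinear inner product, by
$$\Gamma_1=b,\qquad\Gamma_{j+1}=\langle\nabla\mathcal S\Gamma_j,\nabla b\rangle .$$

**Lemma B.8 (Size of the terms).** *For $j\ge2$,*
$$\|\mathbb E\Gamma_j\|\le\frac{\sqrt{(2j)!}\,N^{j/2}\gamma_j}{(j-1)!},\qquad\mathbb E\|\Gamma_j\|^2\le(N+2j)^{2j}\,\frac{\gamma_{2j}+\gamma_j^2}{(j-1)!^2}.$$

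*Proof.* Each monomial of $b$ has two Gaussian factors from each of the cores $2,\dots,D$. Call these positions *legs*. Take $j$ copies of $b$, and let $\pi$ be a partial pairing of their legs in which paired legs belong to the same core. Form $b_\pi$ from $b^j$ by replacing each pair by its covariance and the remaining factors by their Wick product. Then $b_\pi$ lies in the chaos whose order is the number of unpaired legs.

By the product formula, $\langle\nabla b_\pi,\nabla b\rangle$ is a sum of terms $b_{\pi'}$. Here $\pi'$ ranges over the extensions of $\pi$ to one more copy that add no pair between old legs. The coefficient of $b_{\pi'}$ is its number of pairs between old and new legs, since any one of these can be the pair created by the gradients. By induction,
$$\Gamma_j=\sum_\pi q(\pi)b_\pi,\qquad q(\pi)=\prod_{i=1}^{j-1}\frac{u_i}{o_i}.$$
Here $o_i$ counts the legs of copies $1,\dots,i$ that are not paired within these copies, $u_i$ counts those among them that are paired to copy $i+1$, and $0/0=0$.

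Consider the following exploration of $\pi$, started at copy 1. Choose uniformly a leg of a visited copy that is not paired within the visited copies. Stop if there is none or if the chosen leg is unpaired. Otherwise visit the copy of its partner, and repeat. Then $q(\pi)$ is the probability of visiting all copies in the order $1,\dots,j$.

Different visiting orders are disjoint events, and $b_\pi$ is unchanged when the copies are relabeled. Averaging over the relabelings of copies $2,\dots,j$, we may therefore replace $q$ by coefficients $\bar q$ with $0\le\bar q\le1/(j-1)!$. These vanish unless $\pi$ connects all copies.

Only complete pairings contribute to $\mathbb E\Gamma_j$, and those with $\bar q\ne0$ are connected diagrams. The second inequality in (3) gives the first claim, because symmetrization does not increase the Frobenius norm.

For the second claim, expand $\mathbb E|\Gamma_j(z)|^2=\mathbb E[\Gamma_j(z)\Gamma_j(\bar z)]$. Each term consists of partial pairings $\pi,\pi'$ and a bijection between their unpaired legs. These form a diagram of order $2j$, from which they can be recovered. If the coefficient is nonzero, this diagram is connected, or its two halves are connected diagrams of order $j$. By (3),
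$$\mathbb E|\Gamma_j(z)|^2\le|z|^{4j}(\gamma_{2j}+\gamma_j^2)/(j-1)!^2 .$$
Take $z=\zeta$ and use $\mathbb E|\zeta|^{4j}\le(N+2j)^{2j}$. ∎

*Proof of Proposition B.7.* Fix a measurable $\phi$ with $|\phi|\le1$. For $\Sigma\succ0$ and $p$ homogeneous of degree $n$, define
$$H_\Sigma[p]=p(\partial_y)\,\mathbb E\phi(y+\Sigma^{1/2}Z)\big|_{y=0}.$$
For $\Sigma=I$, this is the inner product of $\phi(Z)$ with a Hermite polynomial of $L^2$ norm $\|p\|$. A linear change of variables then gives
$$|H_\Sigma[p]|\le\lambda_{\min}(\Sigma)^{-n/2}\|p\|.\tag{10}$$
By the heat equation, the derivative of $H_\Sigma[p]$ in a symmetric direction $Y$ is $\frac12H_\Sigma[p\cdot z^{\rm T}Yz]$.

Let $A_s=(1-s)I+sA$ and $s_0=1-\eta^2$. For $s\le s_0$ we have $A_s\succeq\eta^2I$. So (10) justifies differentiation under the expectation and the use of (9), coefficient by coefficient. We obtain
$$\frac d{ds}\mathbb EH_{A_s}[1]=\frac12\mathbb EH_{A_s}[\Gamma_1-\mathbb E\Gamma_1],\qquad\mathbb EH_{A_s}[\Gamma_j-\mathbb E\Gamma_j]=\frac s2\mathbb EH_{A_s}[\Gamma_{j+1}].$$
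Iteration gives
$$\frac d{ds}\mathbb EH_{A_s}[1]=\sum_{j=2}^{k-1}\frac{s^{j-1}}{2^j}\mathbb EH_{A_s}[\mathbb E\Gamma_j]+\frac{s^{k-1}}{2^k}\mathbb EH_{A_s}[\Gamma_k].\tag{11}$$
By Lemma B.6, $\mathbb E\lambda_{\min}(A_s)^{-2k}\le4^{2k}+1$. Hence $\mathbb E\lambda_{\min}(A_s)^{-n}\le5^n$ for $0\le n\le2k$. We now bound (11) using (10), Lemma B.8 and (H).

- The term $j=2$ is at most $CN\gamma_2$.
- A term with $3\le j<k$ is at most $\eta^{-1}(20j\sqrt N\eta)^j$. We have $20k\sqrt N\eta\le20k\sqrt\eta\le1/2$. So these terms sum to at most $N^{3/2}\eta^2\sum_{j\ge3}(20j)^32^{3-j}\le CN\eta^{3/2}$.
- By Cauchy–Schwarz and $(2k)!\le4^kk!^2$, the last term is at most $\eta^{-1}(C(N+k)\eta)^k$. For small $\eta_0$ this is at most $\eta^{-1}\mathrm e^{-3k}\le\eta^2$.

Since $H_I[1]=\mathbb E\phi(Z)$, integration over $[0,s_0]$ gives
$$\big|\mathbb EH_{A_{s_0}}[1]-\mathbb E\phi(Z)\big|\le CN(\gamma_2+\eta^{3/2}).$$

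It remains to pass from $s_0$ to $1$. On the event $\lambda_{\min}(A)\ge1/4$, inequality (10) gives $|\frac d{ds}H_{A_s}[1]|\le3|A-I|$ for all $s\in[0,1]$. Also $\mathbb E|A-I|\le\mathbb E\operatorname{tr}A+\sqrt N\le2N$. By Lemma B.6,
$$\big|\mathbb E\phi(F)-\mathbb EH_{A_{s_0}}[1]\big|\le6N\eta^2+2\eta^{4k}.$$
This proves the first bound. The second follows from $\gamma_2\le2\eta$. ∎

### B.6 Upper Bounds

**Graph networks and rings.** Put $\eta=C_1D^2/\chi$. If $N\eta>\eta_0$, the upper bound of Theorem 3.2 is trivial. Otherwise $(10k)^8\eta\le1$, so Proposition B.1 gives (H). Proposition B.7 then gives the bound $CND^2/\chi$ for any $N$ linear functionals. The TR is the case $\chi=R^2$.

**Trees.** Choose a bond $e$ and condition on all cores except its two endpoints. The outputs are then $N$ linear functionals of the contraction of these two cores along $e$, normalized by $R_e^{-1/2}$. This contraction is a two-core network in which all remaining indices are free. By the case $D=2$ just proved, replacing it by a standard Gaussian tensor costs at most $CN/R_e$ in total variation.

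The result is the Gaussian network on the tree with $e$ contracted. After all bonds are contracted, a single standard Gaussian tensor remains. Hence $\delta_N\le CN\sum_e1/R_e$.

**CPD.** We may assume $R\ge3$. There are $(2j-1)!!^{D-1}$ diagrams of order $j$, and each connected one has weight $R^{1-j}$. Since $(2j-1)!!\le\min\{2^{j-1}j!,(2j)^{j-1}\}$,
$$\gamma_j\le j!\,\big(2(2j)^{D-2}/R\big)^{j-1}.$$
Take $\eta=2(40\log R)^{D-2}/R$, so that $k\le2\log R$. Then (H) holds when $R\ge C_DN(\log R)^{D-2}$. We have $\gamma_2\le3^{D-1}/R$ and $\eta^{3/2}\le C_D/R$, so Proposition B.7 gives $\delta_N\le C_DN/R$. ∎

### B.7 Lower Bounds

Take $M_1=N$ and $M_d=1$ for $d\ge2$. Choose inputs whose feature vectors are the standard basis. Then $F$ has the law of $\sqrt a\,Z$, with $a$ independent of $Z$. The variable $a$ is an almost surely positive Gaussian polynomial of degree $2D-2$. Its law does not depend on $N$, its mean is $1$, and its $j$-th cumulant is exactly $\gamma_j$.

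By rotation invariance of the fibers, every normalized single output has this law with $N=1$. Thus $\kappa=3\gamma_2$. Assigning a fixed matching of $[4]$ other than $\sigma_1$ to the cores of a set $S$, and $\sigma_1$ to the rest, gives a connected diagram. Therefore
$$\gamma_2\ge\sum_{\emptyset\ne S\subset\{2,\dots,D\}}\ \prod_{e\in\partial S}R_e^{-1}\ge\frac1\chi.\tag{12}$$
For fixed $D$, hypercontractivity shows that convergence in distribution of a single output forces $\kappa\to0$. By (12), this proves the necessity in Theorem 3.1.

**A test function.** Let $X$ be chi-squared with $n$ degrees of freedom. The product formula for the Gamma function and comparison with an integral give
$$|\mathbb EX^{\mathrm i\lambda}|^2=\prod_{l\ge0}\Big(1+\frac{\lambda^2}{(l+n/2)^2}\Big)^{-1},\qquad\frac2n\le\sum_{l\ge0}\frac1{(l+n/2)^2}\le\frac6n.\tag{13}$$
So $\big|\mathbb E|Z|^{2\mathrm i\lambda}\big|\ge\mathrm e^{-3}$ for $0\le\lambda\le\sqrt N$. For such $\lambda$, the test function $y\mapsto|y|^{2\mathrm i\lambda}$ gives
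$$2\delta_N\ge\mathrm e^{-3}\,|1-\mathbb Ea^{\mathrm i\lambda}|.\tag{14}$$

Take real parts and average over $\lambda\in[0,\sqrt N]$. Using $1-\sin(u)/u\ge c\min\{1,u^2\}$ and $|\log a|\ge\frac12\min\{1,|a-1|\}$, we get
$$\delta_N\ge c\,\mathbb E\min\{1,N(a-1)^2\}.\tag{15}$$
Let $\theta=\mathbb E(a-1)^4/\gamma_2^2=3+\gamma_4/\gamma_2^2$. The Paley–Zygmund inequality and (15) give
$$\mathbb P\big((a-1)^2\ge\gamma_2/2\big)\ge\frac1{4\theta},\qquad\delta_N\ge\frac c\theta\min\{1,N\gamma_2\}.\tag{16}$$

**Arbitrary networks.** Hypercontractivity gives $\theta\le9^{2D-2}$. With (12) and (16), this proves the bound $c_D\min\{1,N/\chi\}$ in Theorems 3.2 and 3.4.

Now take a graph network with $\chi\ge CD^2(N+D^4)$, where $C$ is large, and put $\eta=C_1D^2/\chi$. Then (H) holds, and $\eta^{3/2}\le1/\chi\le\gamma_2$. Proposition B.7 gives $\delta_N\le CN\gamma_2$. Also $\gamma_4\le24\eta^3\le24\gamma_2^2$ and $N\gamma_2\le1$, so (16) gives $\delta_N\ge cN\gamma_2$. This completes the proof of Theorem 3.2.

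**Trees.** Root the tree at core 1. The contraction of the subtree below a bond $e$ is a vector in $\mathbb R^{R_e}$. Given the lower cores, it is a standard Gaussian vector multiplied by the norms of the vectors on the child bonds. Hence $a$ has the law of $\prod_eX_e/R_e$, where the $X_e$ are independent and chi-squared with $R_e$ degrees of freedom. By (13),
$$|\mathbb Ea^{\mathrm i\sqrt N}|^2\le\Big(1+2N\sum_e1/R_e\Big)^{-1}.$$
Inserting this in (14) gives the lower bound for trees.

For a TT with equal ranks, Jensen's inequality over all but one of the factors gives
$$\mathbb E\cos f_{\rm TT}(x)=\mathbb E\mathrm e^{-a/2}\ge(1+1/R)^{-R/2}\ge\mathrm e^{-1/2+1/(12R)},$$
which proves (1).

**Rings.** The intervals $S$ in (12) give $\gamma_2\ge\binom D2R^{-2}$. If $R\ge256D$, Proposition B.1 with $j=4$ gives $\theta\le C$, and (16) is the required bound.

Suppose that $R<256D$. Here $a=a_D=R^{-D}|G_2\cdots G_D|^2$, where the $G_d$ are independent standard Gaussian $R\times R$ matrices. This is a martingale in $D$. Hence $\mathbb E|a_D-1|\ge\mathbb E|a_{D'}-1|$ for $D'=\max\{2,\lfloor R/256\rfloor\}\le D$.

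The right side is bounded below by a universal constant. For $R\ge512$ this follows from the first part of (16), applied to the ring with $D'$ cores. For $R<512$ there are only finitely many variables $a_2$, and none is constant. Finally, since $a\ge0$ and $\mathbb Ea=1$,
$$\mathbb E\min\{1,(a-1)^2\}\ge\big(\mathbb E(1-a)_+\big)^2=\tfrac14\big(\mathbb E|a-1|\big)^2\ge c .$$
By (15), $\delta_N\ge c$. This completes the proof of Theorem 3.3.

**CPD with many cores.** A normalized output $f$ is $R^{-1/2}$ times a sum of $R$ products of $D$ independent standard normal variables. So $\mathbb E|f|\le u^2$, where $u=(R(2/\pi)^D)^{1/4}$. By Markov's inequality, $\mathbb P(|f|\le u)\ge1-u$. A standard normal variable lies in $[-u,u]$ with probability at most $u$. Hence $\delta_1\ge1-2u$, which completes the proof of Theorem 3.4. ∎
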